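# Optimal Marginalization in Polytrees Takes Time $2^{\Theta(n^{2/3})}$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Mishra (2025) gave an algorithm that removes a set of nodes from a Bayesian network and finds the sparsest networks that add no false independency and reverse no ancestral relationship. They left open whether its running time is sub-exponential. We determine how far the running time can be improved on polytrees, where their algorithm can take factorial time. For an $n$-node polytree, we find one optimal marginalized network in time $2^{O(n^{2/3})}$. We then prove that the problem is NP-hard on polytrees, and that no algorithm solves it in time $2^{o(n^{2/3})}$ unless the Exponential Time Hypothesis (ETH) fails. The lower bounds hold even when every node has at most three neighbors and at most two parents.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG). When some variables are of no interest, it is natural to ask for a network over the others. The new graph should assert only independencies that hold in the old one, should respect its causal order, and should have as few edges as possible.

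Yang & Mishra (2025) solve this problem exactly. They pass to a maximal ancestral graph and try every ordering of each of its bidirected connected components. Among the limitations of this method, they list the absence of a sub-exponential bound on its running time.

For arbitrary networks such a bound is unlikely, because choices made in different components can form directed cycles, and avoiding cycles cheaply is hard (Section A.4). This obstacle disappears on *polytrees*, the networks whose underlying undirected graph is a tree. Polytrees are also the classical setting for efficient inference (Pearl, 1988). Yet the search over orderings remains expensive on them. If we remove every $s_i$ from
$$v_1\leftarrow s_1\to v_2\leftarrow s_2\to\cdots\to v_r,$$
the algorithm examines $r!$ orderings. How much of this search is necessary?

We answer this question up to the constant in the exponent, assuming ETH. Time $2^{O(n^{2/3})}$ suffices on every polytree (Theorem 4.1). The problem is nevertheless NP-hard on polytrees, and ETH excludes time $2^{o(n^{2/3})}$, even at maximum degree three (Theorem 4.2).

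The two bounds have a common source. An ordering of one branch of a polytree affects the other branches only through a convex polygonal chain in an $n\times n$ grid. There are $2^{O(n^{2/3})}$ such chains, which gives the algorithm. A chain can have $\Theta(n^{2/3})$ different slopes, and the lower bound uses one slope for each constraint of an exact cover instance.

## 2 Background

### 2.1 Definitions

Let $G=(V,E)$ be a DAG with $n$ nodes. The nodes of $S\subseteq V$ are *removed*, and the $r$ nodes of $R=V\setminus S$ are *retained*. We write $An(X)$ for $X$ together with its ancestors.

An interior node of a path is a *collider* if both of its edges on the path point into it. A path is *active* given $Z$ if its colliders lie in $An(Z)$ and its other interior nodes lie outside $Z$. The set $Z$ *d-separates* two nodes if no active path joins them.

A DAG $H$ on $R$ is *valid* if

* **(a)** every d-separation in $H$ also holds in $G$, and
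* **(b)** whenever $u$ is a proper ancestor of $v$ in $G$, the node $v$ is not an ancestor of $u$ in $H$.

Let $\mathrm{opt}(G,S)$ be the least number of edges in a valid DAG. This is the objective of Yang & Mishra (2025).

We use ETH through a standard consequence: 3-SAT instances with $L$ clauses cannot be decided in time $2^{o(L)}$ (Impagliazzo, Paturi & Zane, 2001).

### 2.2 Marginalization in polytrees

In a polytree, any two nodes are joined by exactly one path. We call two retained nodes *linked* if every retained interior node of their path is a collider.

A *removal order* is a reverse topological order of all of $V$, so children precede their parents. It *charges* a linked pair if, among the nodes on the path of that pair, the earliest is an endpoint. Its *cost* is the number of pairs it charges. Lemma A.1 shows that $\mathrm{opt}(G,S)$ is the minimum cost of a removal order.

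We borrow some terms from scheduling. A *job* is a pair of integers $(c,w)$ with *length* $c\ge0$, *weight* $w\ge1$ and *ratio* $c/w$.

## 3 Related work

### 3.1 Marginalization and hardness in Bayesian networks

Shachter (1986) removes nodes by reversing arcs, and Yet & Marsh (2014) apply his operations to abstraction. Yang & Mishra (2025) add a guarantee of optimality.

Chickering, Heckerman & Meek (2004) prove that it is NP-hard to minimize the number of parameters of a network representing a given distribution, even when the distribution comes from a DAG with hidden variables. Their reduction from feedback arc set needs cycles in the underlying graph. Park & Darwiche (2004) show that MAP inference is NP-hard on polytrees by encoding a formula in the probability tables. Our input has neither cycles nor tables. We know of no published hardness result or sub-exponential exact algorithm for minimum-edge marginalization in polytrees.

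### 3.2 Tree search and scheduling

The cost of a removal order resembles the total depth of an elimination tree, which is NP-hard to minimize on general graphs (Høgemo et al., 2021). The closest work concerns average-case search in weighted trees. Jacobs et al. (2010) prove NP-hardness for edge queries, and Szyfelbein (2025) transfers this to vertex queries with non-uniform costs.

From Jacobs et al. we take the plan of reducing from exact cover, with one branch for each set and two competitive ways to treat that branch. Their weights are exponentially large. Here each unit of weight must be built from nodes, and a tight bound requires total weight $O(M^{3/2})$ for $M$ sets. Achieving this is the main step of our lower bound.

Ordering jobs by ratio is due to Smith (1956), and our decomposition of a sequence into blocks is that of Sidney (1975). Skutella (2001) exploits the convexity of the associated quadratic form. The exponent $2/3$ in the number of convex lattice chains is known from Vershik (1994) and Bárány (1995). We prove the versions of these facts that we need.

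## 4 Optimal marginalization in polytrees

A *marked tree* is a polytree in which some nodes are marked. Removal orders and their costs are defined as before, with every pair of marked nodes treated as linked. By Lemma A.2, a polytree splits into marked trees that can be optimized separately.

Fix a marked tree, a node $y$ and a removal order. The *leader* of a marked node $v\ne y$ is the earliest node on the path from $v$ to $y$, endpoints included. Each leader $a\ne y$ gives a job $(c_a,w_a)$. Here $w_a$ counts the marked nodes led by $a$, and $c_a$ is $1$ if $a$ is marked and $0$ otherwise.

List these jobs in removal order, and plot the point (total weight, total length) for every prefix, including the empty one. The corners of the lower convex hull divide the list into *blocks*. The sequence of block totals $(c,w)$ is the *signature* of the order at $y$. Its ratios strictly increase.

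Now suppose that subtrees $T_1,\dots,T_d$ pairwise share only $y$, and have removal orders $\pi_1,\dots,\pi_d$. Cut each $\pi_i$ just after the last leader of each block. The order $\mathrm{Merge}(\pi_1,\dots,\pi_d)$ lists:

1. the segments ending at these cuts, by nondecreasing block ratio, with ties broken by $i$;
2. the remaining nodes that precede $y$, taken from $\pi_1,\dots,\pi_d$ in turn;
3. the node $y$, and then all other nodes, again from $\pi_1,\dots,\pi_d$ in turn.

It restricts to $\pi_i$ on each $T_i$, so it is a removal order of their union.

Algorithm 1 roots the tree arbitrarily, without regard to edge directions, and works upward. The operation Prune keeps one cheapest order for each signature at $y$.

---

**Algorithm 1** Optimal removal order of a marked tree

```
function Solve(y)
    F ← { the order consisting of y alone }
    for each neighbor x of y that is farther from the root do
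        F' ← all removal orders made by inserting y into a member of Solve(x)
        F' ← Prune(F')
        F  ← Prune({ Merge(π, π') : π ∈ F, π' ∈ F' })
    return F

output a cheapest member of Solve(root)
```

---

### 4.1 Proof of correctness

**Theorem 4.1.** *Given a polytree $G$ with $n$ nodes, of which $r$ are retained, a valid DAG with $\mathrm{opt}(G,S)$ edges can be found in time $2^{O(r^{2/3})}n^{O(1)}$.*

**Proof Sketch.** Among all ways to interleave orders of subtrees meeting at $y$, Merge is a cheapest one. The number of pairs it charges between different subtrees depends only on the signatures. Hence pruning loses nothing. A signature is a set of integer vectors with $0\le c\le w$ and total weight at most $r$, and there are at most $e^{3r^{2/3}}$ such sets. Section A.1 gives the full proof. $\square$

### 4.2 Proof of optimality

**Theorem 4.2.** *Deciding whether $\mathrm{opt}(G,S)$ is at most a given integer is NP-complete for polytrees in which every node has at most three neighbors and at most two parents. Unless ETH fails, it cannot be decided in time $2^{o(n^{2/3})}$ on these polytrees.*

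**Proof Sketch.** We reduce from exact cover with $M$ triples. Each element receives a marker job with its own ratio. Fractions with denominator $O(\sqrt M)$ provide enough ratios, so a marker needs only $O(\sqrt M)$ nodes. Each triple becomes a branch, and a removal order can hide any of the jobs in that branch from the rest of the tree.

Completing a square writes the cost as a constant, plus a squared distance from a target, plus a penalty for each branch. The target contains each marker once. To make the penalties behave, we extend each marker to a bundle of jobs, so that all bundles contribute exactly equally to them. A base-$b$ expansion with $b=O(\sqrt M)$ does this using only $O(b)$ extra weight.

The penalty of a branch is then zero if all or none of its jobs are hidden, and positive otherwise. Thus the constant is attained exactly when an exact cover exists. The polytree has $O(M^{3/2})$ nodes. Section A.2 gives the full proof. $\square$

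## 5 Approximation

The lower bound depends on asking for an exact optimum.

**Theorem 5.1.** *For a polytree and $0<\varepsilon\le1$, a valid DAG with at most $(1+\varepsilon)\,\mathrm{opt}(G,S)$ edges can be found in time $n^{O(\varepsilon^{-1}\log n)}$.*

The proof, in Section A.3, groups nodes into levels by component size. Szyfelbein (2025) uses such levels to analyze tree search.

### 5.1 Limitations and future work

Our upper and lower bounds have different constants in the exponent, and the hard instances are far too large to serve as benchmarks. We compute one optimal network, whereas Yang & Mishra list all of them. We do not know the correct exponent for networks of treewidth two, or whether Theorem 5.1 can be improved to polynomial time for fixed $\varepsilon$.

## 6 Conclusion

On polytrees, the factorial search in optimal marginalization can be replaced by a dynamic program with running time $2^{O(n^{2/3})}$. Under ETH, only the constant in this exponent can be improved further.

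## 7 Ethics statement

This work is mathematical and uses no data.

## 8 Reproducibility statement

The appendix contains complete proofs. No claim depends on an experiment.

## References

I. Bárány. The limit shape of convex lattice polygons. *Discrete & Computational Geometry*, 1995.

D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

S. Høgemo, B. Bergougnoux, U. Brandes, C. Paul and J. A. Telle. On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. arXiv:2105.12093, 2021.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

T. Jacobs, F. Cicalese, E. Laber and M. Molinaro. On the complexity of searching in trees: average-case minimization. *ICALP*, 2010.

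J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *JAIR*, 2004.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 1986.

J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 1975.

M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *JACM*, 2001.

W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.

M. Szyfelbein. Approximating the average-case graph search problem with non-uniform costs. arXiv:2511.06564, 2025.

T. Verma and J. Pearl. Causal networks: semantics and expressiveness. *UAI*, 1988.

A. M. Vershik. The limit shape of convex lattice polygons and related topics. *Functional Analysis and Its Applications*, 1994.

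A. Yang and B. Mishra. An optimal algorithm for marginalization in Bayesian networks. 2025.

B. Yet and D. W. R. Marsh. Compatible and incompatible abstractions in Bayesian networks. *Knowledge-Based Systems*, 2014.

## A Appendix

For an ordering $v_1,\dots,v_r$ of $R$ and $j<i$, put $Z_{ji}=\{v_1,\dots,v_{i-1}\}\setminus\{v_j\}$. We use two standard facts (Verma & Pearl, 1988; Pearl, 1988, Chapter 3).

* **(F1)** If the ordering is topological for $H$, and $v_j,v_i$ are nonadjacent in $H$, then $Z_{ji}$ d-separates them in $H$.
* **(F2)** The DAG that has $v_j\to v_i$ exactly when $Z_{ji}$ fails to d-separate them in $G$ satisfies (a). This is the boundary DAG theorem, applied to the graphoid of d-separations of $G$ within $R$.

**Lemma A.1.** *For a polytree, $\mathrm{opt}(G,S)$ is the minimum cost of a removal order. Any removal order $\pi$ yields, in polynomial time, a valid DAG with at most $\mathrm{cost}(\pi)$ edges.*

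*Proof.* Given $\pi$, list the retained nodes in reverse as $v_1,\dots,v_r$, and form the DAG of (F2). It satisfies (a), and it satisfies (b) because the list respects ancestry in $G$.

Suppose it contains $v_j\to v_i$. The path between these nodes is active given $Z_{ji}$, so all its nodes lie in $An(\{v_1,\dots,v_i\})$. Hence none of them precedes $v_i$ in $\pi$. Its retained interior nodes therefore lie in $Z_{ji}$, and so are colliders. Thus the pair is linked and charged.

Conversely, let $H$ be valid, with topological order $v_1,\dots,v_r$. If $G$ has a directed path from $u\in R$ to $v\in R$ with interior in $S$, no subset of $R\setminus\{u,v\}$ d-separates them. By (a), (F1) and (b), $H$ contains $u\to v$. So the order respects ancestry in $G$.

For $i=1,\dots,r$, list $An(v_i)\setminus An(\{v_1,\dots,v_{i-1}\})$ topologically. This group ends with $v_i$, its only retained node. Append all remaining nodes topologically, and let $\pi$ be the reverse of the whole list.

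If $\pi$ charges $\{v_j,v_i\}$ with $j<i$, their path lies in $An(\{v_1,\dots,v_i\})$. In a polytree, a collider on a path is not an ancestor of either endpoint. Hence every collider lies in $An(Z_{ji})$. The other interior nodes lie in $S$, so the path is active given $Z_{ji}$. By (a) and (F1), the pair is adjacent in $H$. Thus $\mathrm{cost}(\pi)\le|E(H)|$. $\square$

**Lemma A.2.** *A polytree can be split in polynomial time into edge-disjoint marked subtrees, each with at most $r$ marked nodes, such that the cost of a removal order is the sum of the costs of its restrictions. Any removal orders of these subtrees can be combined in polynomial time into one of $G$.*

*Proof.* For each edge $u\to z$ with $u\in R$, replace its tail by a new leaf copy of $u$. Mark all retained nodes and their copies. Since $G$ is a tree, no component contains two versions of one node. The components can therefore be identified with edge-disjoint subtrees of $G$.

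A path survives the splitting exactly when its retained interior nodes are colliders. So linked pairs correspond bijectively to pairs of marked nodes in a common component, and the costs add.

List the subtrees so that each initial union is connected. Each new subtree meets the preceding union in just one node. Two linear orders sharing one element have a common extension, so the orders can be combined one at a time. $\square$

### A.1 Proof of Theorem 4.1

**Lemma A.3.** *Let marked trees $T_1,\dots,T_d$ pairwise share only $y$, and let $\pi_i$ be a removal order of $T_i$. Then $\mathrm{Merge}(\pi_1,\dots,\pi_d)$ is cheapest among all orders of their union with these restrictions. For fixed trees, its cost minus $\sum_i\mathrm{cost}(\pi_i)$ depends only on the signatures at $y$.*

*Proof.* Pairs within a single $T_i$ contribute $\sum_i\mathrm{cost}(\pi_i)$. Take marked nodes $u\in T_i-y$ and $v\in T_j-y$ with $i\ne j$. The node $u$ is earliest on their path exactly when it is its own leader and precedes the leader of $v$.

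Let $C_i$ be the total length of the jobs of $\pi_i$, and let $\rho_i$ count the marked nodes of $T_i-y$ led by $y$. The signature determines both. The number of charged pairs between $T_i-y$ and $T_j-y$ is
$$C_i\rho_j+C_j\rho_i+\sum_{a\text{ before }a'}c_aw_{a'},$$
where one of the jobs $a,a'$ comes from each tree.

Consider one block from each tree, with totals $(c,w)$ and $(c',w')$. Under Merge they contribute exactly $\min(cw',c'w)$ to the sum. It remains to show that they never contribute less. This is clear if $cc'=0$.

Otherwise, draw jobs $X,Y$ from the first block with probabilities proportional to length and to weight, respectively. Draw $X',Y'$ from the second block in the same way, with all four draws independent. By the definition of the lower hull, every prefix of a block has at least as large a share of its length as of its weight. So $Y$ is stochastically no earlier than $X$, and $Y'$ is stochastically no earlier than $X'$. The contribution is therefore
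$$cw'\Pr[X<Y']+c'w\Pr[X'<Y]\ \ge\ \min(cw',c'w)\bigl(\Pr[X<X']+\Pr[X'<X]\bigr),$$
and the last factor equals $1$. $\square$

**Lemma A.4.** *A marked tree with at most $r\ge1$ marked nodes has at most $e^{3r^{2/3}}$ signatures at a given node.*

*Proof.* A signature is determined by its set of vectors. There are $w+1$ possible vectors of weight $w$, and the total weight is at most $r$. For every $t>0$, the number of signatures is thus at most
$$e^{tr}\prod_{w\ge1}(1+e^{-tw})^{w+1}\le\exp\Bigl(tr+2\sum_{w\ge1}we^{-tw}\Bigr)\le\exp(tr+2/t^2).$$
The last step uses $\sum_w we^{-tw}=1/(4\sinh^2(t/2))$. Take $t=r^{-1/3}$. $\square$

*Proof of Theorem 4.1.* By Lemmas A.1 and A.2, it suffices to analyze Algorithm 1 on a marked tree $T$. Each family in the algorithm consists of orders of a subtree $P$ that is attached to the rest of $T$ only at its top node $y$. Write $\bar P=T-(P-y)$.

Call a family *sufficient* if every removal order of $T$ can be changed into one whose restriction to $P$ lies in the family, without raising its cost or changing its restriction to $\bar P$. We show by induction that all the families are sufficient. This is immediate for a single node.

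**Pruning.** Suppose the restriction to $P$ is discarded. Take the surviving order with the same signature, and merge it with the restriction to $\bar P$. By Lemma A.3, the cost does not rise.

**Insertion.** Use sufficiency of Solve$(x)$ to change the order on the subtree of $x$. The restriction to that subtree together with $y$ is then one of the insertions that the algorithm tries. The order outside the subtree of $x$ is unchanged.

**Merging.** Let $P_1,P_2$ be the two subtrees meeting at $y$. Apply sufficiency to $P_1$ and then to $P_2$. The second change preserves the order on $P_1\subseteq\bar P_2$, and both preserve the order on $\overline{P_1\cup P_2}$. Now merge the three restrictions. By Lemma A.3 the cost does not rise, and the result restricts on $P_1\cup P_2$ to the merge of the first two.

The final family therefore contains an optimal order. There are $O(n)$ steps. By Lemma A.4, each examines at most $n\,e^{6r^{2/3}}$ orders, whose costs and signatures take polynomial time to compute. $\square$

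### A.2 Proof of Theorem 4.2

In *exact cover by triples*, we are given $3m$ elements and $M$ three-element subsets, and ask whether some of the subsets partition the elements. We may assume $m\le M$. The following is a linear-size form of the standard reduction (Garey & Johnson, 1979).

**Lemma A.5.** *3-SAT with $L$ clauses reduces in polynomial time to exact cover with $13L$ triples.*

*Proof.* Repeat literals so that each clause has three occurrences. For a variable with occurrences $j=1,\dots,t$, create elements $a_j,a_j',e_j^0,e_j^1$. Add the triples $\{a_j,a_j',e_j^0\}$ and $\{a_j',a_{j+1},e_j^1\}$, with indices modulo $t$. There are exactly two ways to cover all the $a_j,a_j'$ once. One leaves precisely the $e_j^0$ uncovered and the other leaves precisely the $e_j^1$. We read the uncovered superscript as the value of the variable.

For each clause, add seven triples of $e$-elements, one for each assignment to its three occurrences that satisfies it. The uncovered elements can be covered exactly when every clause is satisfied. $\square$

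#### From jobs to a polytree

A *job system* consists of *free* jobs, jobs called *gates*, and a list $J_x$ of further jobs behind each gate $x$. We write $w(J)$ for the total weight of a list. We require that all jobs have ratio at most $120$, and that
$$\text{every job in }J_x\text{ has ratio less than }\frac{c_x}{w_x+w(J_x)}.\tag{1}$$

The polytree of the system is built as follows.

* Each job $z$, including each gate, is a removed node. It has $c_z$ retained children and $120w_z-c_z$ retained parents, all of them leaves.
* A removed node $o$ has an edge to every free job and every gate.
* For each $j\in J_x$ there is a removed node $\ell_j$, with edges $x\leftarrow\ell_j\to j$.

A *selection* $K$ chooses a sublist $K_x\subseteq J_x$ of *hidden* jobs for each gate. Each gate and its hidden jobs form a *group*, which we treat as the job $(c_x,w_x+w(K_x))$. Every other job forms a group by itself. Summing over unordered pairs of distinct groups, define
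$$F(K)=\sum_{\{g,g'\}}\min(c_gw_{g'},c_{g'}w_g)+\sum_xc_x\,w(K_x).$$

**Lemma A.6.** *For this polytree, $\mathrm{opt}(G,S)=E_0+120\min_KF(K)$, where $E_0=\sum_z\bigl[\binom{c_z}{2}+c_z(120w_z-c_z)\bigr]$.*

*Proof.* All retained nodes are leaves, so all pairs are linked. Two leaves at the same job are charged exactly when at least one is a child. These pairs contribute $E_0$.

Say that a job $z$ *sees* another job $z'$ if $z$ is the earliest job on the path between them. The nodes $o$ and $\ell_j$ come after their children. So if $z$ sees $z'$, all $120c_zw_{z'}$ pairs of a child of $z$ and a leaf at $z'$ are charged.

Any ordering of the jobs extends to a removal order that charges no further pairs: put the children of each job immediately before it, and put all other nodes last. By Lemma A.1, it remains to minimize $\sum_{z\text{ sees }z'}c_zw_{z'}$ over orderings of the jobs.

Given an ordering, let $K_x$ consist of the members of $J_x$ that follow $x$. Call the non-hidden member of each group its *head*. A hidden job sees nothing. A head sees exactly the hidden jobs in its own group and all members of groups with later heads. The sum is therefore
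$$\sum_{g\text{ before }g'}c_gw_{g'}+\sum_xc_xw(K_x)\ \ge\ F(K).$$

Conversely, given $K$, list the heads by nondecreasing ratio of their groups, and then list the hidden jobs. By (1), every job of $J_x\setminus K_x$ precedes $x$. This ordering induces $K$ and attains $F(K)$. $\square$

#### Completing the square

Give the job $(c,w)$ the *profile* $\phi_{(c,w)}=w\cdot\mathbf 1_{(0,c/w)}\in L^2(0,\infty)$. Then
$$\langle\phi_{(c,w)},\phi_{(c',w')}\rangle=\min(cw',c'w).$$
Let $\Phi$ be the sum of the profiles of a list of jobs, which we call the *target*. Define
$$h(c,w)=\langle\phi_{(c,w)},\Phi\rangle=w\int_0^{c/w}\Phi,\qquad p(c,w)=2h(c,w)-cw.$$
We call $p$ the *price*, and extend it additively to lists. On jobs, $h$ and $p$ take integer values. For a gate $x$, put
$$q_x(y)=2h(c_x,w_x+y)-2h(c_x,w_x)+c_xy.$$

Let $\Sigma_K$ be the sum of the profiles of the groups. Since $\|\phi_g\|^2=c_gw_g$,
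$$2\sum_{\{g,g'\}}\langle\phi_g,\phi_{g'}\rangle=\|\Sigma_K\|^2-\sum_gc_gw_g=\|\Sigma_K-\Phi\|^2-\|\Phi\|^2+\sum_gp(g).$$
Also $q_x(y)=p(c_x,w_x+y)-p(c_x,w_x)+2c_xy$. It follows that
$$2F(K)=D+\|\Sigma_K-\Phi\|^2+\sum_x\bigl[q_x(w(K_x))-p(K_x)\bigr].\tag{2}$$
Here $D=\sum_zp(z)-\|\Phi\|^2$, with the sum taken over all jobs of the system. It is an integer that does not depend on $K$.

#### The target

Take an exact cover instance. There are $\Theta(B^2)$ reduced fractions in $(1/2,1)$ with denominator at most $B/2$. So for some integer $B=O(\sqrt M)$ with $B^2\ge M$, we can give each element $i$ a *marker* job $v_i=(c_i,w_i)$ such that the ratios are distinct and lie in $(1/2,1)$, and each $w_i$ is even and at most $B$.

Let $k$ be a large absolute integer constant, and set $b=kB$ and $U=12b$. Until $k$ is fixed, the constants in $O(\cdot)$ depend on neither $k$ nor the instance. Define the jobs
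$$u_s=(s,1)\quad(1\le s\le6),\qquad u_*=(58,1),\qquad g_0=(120U,U),\qquad g_1=(120U,19U),$$
and the multiplicities
$$N_1=N_5=N_6=b^3,\qquad N_2=b^3+1,\qquad N_3=b^3+b,\qquad N_4=b^3+b^2.$$
The target has profile
$$\Phi=\sum_{s=1}^6N_s\phi_{u_s}+105b^3\phi_{u_*}+\sum_{i=1}^{3m}\phi_{v_i}+m\phi_{g_0}+(M-m)\phi_{g_1}.$$

Apart from $b^3$ copies of each $u_s$ and the copies of $u_*$, the target has total weight at most $3b^2+3MB+19MU=O(b^3/k)$. All ratios are at most $120$, so this remainder also has total length $O(b^3/k)$. Hence
$$h(c,w)=b^3h_0(c,w)+O(cb^3/k),\qquad h_0(c,w)=\sum_{s=1}^6\min(c,sw)+105\min(c,58w).\tag{3}$$
The constants are chosen so that
$$\sum_{s=1}^6h_0(u_s)=91+2205=2296,\qquad h_0(g_1)-h_0(g_0)=(12999-6111)U=3\cdot2296\,U.\tag{4}$$

Every gate will be a copy of $g_0$, so we write $q$ for $q_x$. Put $\bar p=q(18U)/3$. By homogeneity, $h(g_0)$ and $h(g_1)$ are multiples of $U$, so $\bar p$ is an even integer. By (3) and (4),
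$$\bar p=4592\,Ub^3+O(b^4/k).\tag{5}$$

#### Bundles of equal price

**Lemma A.7.** *If $k$ is large enough, we can compute for each element $i$ a list of jobs, its bundle, with weight exactly $6U$ and price exactly $\bar p$. The bundle consists of $v_i$ and at most $19b$ copies of each of $u_1,\dots,u_6$.*

*Proof.* Start with $v_i$, with $U-w_i$ copies of $u_1$, and with $U$ copies of each of $u_2,\dots,u_6$. The weight is $6U$. The price $p_i$ is even, because the products $cw$ sum to $21U-w_i+c_iw_i$.

The marker and the $w_i$ omitted copies affect the price by $O(Bb^3)=O(b^4/k)$. So (3) and (4) give $p_i=4592\,Ub^3+O(b^4/k)$. By (5), $|\bar p-p_i|<2b^4$ when $k$ is large, and we can write
$$\frac{\bar p-p_i}{2}=\delta_0+\delta_1b+\delta_2b^2+\delta_3b^3$$
with integers $|\delta_j|<b$. Set
$$(t_2,t_3,t_4,t_5)=(\delta_0,\ \delta_1,\ \delta_2,\ \delta_3-\delta_0-\delta_1-\delta_2).$$
Then $\sum_{s=2}^5t_sN_s=(\bar p-p_i)/2$.

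For $2\le s\le5$, the only jump of $\Phi$ in $(s-1,s+1)$ is a drop of $N_s$ at $s$. Since $h(u_s)=\int_0^s\Phi$, we get
$$2p(u_s)-p(u_{s-1})-p(u_{s+1})=2N_s.$$
For each such $s$, change the number of copies of $u_s$ by $2t_s$, and those of $u_{s-1}$ and $u_{s+1}$ by $-t_s$ each. This preserves the weight and brings the price to $\bar p$. Every final count differs from $U=12b$ by at most $7b$, so it lies in $[5b,19b]$. $\square$

We can now define the job system. Each triple has a gate $g_0$, and behind it are copies of the bundles of its three elements. Thus $w(J_x)=18U$ and $p(J_x)=3\bar p=q(18U)$. Condition (1) holds because $6<120/19$.

The free jobs are $105b^3$ copies of $u_*$ and $N_s-A_s$ copies of each $u_s$. Here $A_s$ counts the copies of $u_s$ in the $3m$ bundles, each taken once. We have $A_s\le57Mb\le57b^3/k^2\le N_s$ for $k\ge8$.

**Lemma A.8.** *If $k$ is large enough, the penalty $q(w(K_x))-p(K_x)$ is zero for $K_x=\emptyset$ and for $K_x=J_x$, and is positive otherwise.*

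*Proof.* The two equalities hold by construction. A job in a bundle has ratio in $(1/2,6]$. We have $2h_0(1/2,1)=111$ and $2h_0(6,1)=1302$. By (3), for large $k$ its price per unit weight therefore lies between $100b^3$ and $1400b^3$.

The function $w\mapsto h(120U,w)$ is continuous and piecewise linear. Its slope is the total length of the target jobs with ratio below $120U/w$. When $120U/w>58$, the copies of $u_*$ make this slope at least $6090b^3$. When $120U/w<58$, the slope is at most $21b^3+O(b^3/k)$.

Put $y_0=120U/58-U$. For large $k$, the slope of $q$ is above $1400b^3$ on $(0,y_0)$ and below $100b^3$ on $(y_0,18U)$.

Now let $y=w(K_x)$ satisfy $0<y<18U$. If $y\le y_0$, then $q(y)>1400b^3y\ge p(K_x)$. If $y>y_0$, then
$$q(18U)-q(y)<100b^3(18U-y)\le p(J_x)-p(K_x).$$
Since $q(18U)=p(J_x)$, we again have $q(y)>p(K_x)$. $\square$

Fix $k$ large enough for all of the above.

**Lemma A.9.** *An exact cover exists if and only if $\mathrm{opt}(G,S)\le E_0+60D$.*

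*Proof.* By (2) and Lemma A.8, $2F(K)\ge D$. Equality holds exactly when every $K_x$ is $\emptyset$ or $J_x$, and $\Sigma_K=\Phi$ almost everywhere.

Suppose every $K_x$ is $\emptyset$ or $J_x$. Let $\mathcal C$ be the set of triples with $K_x=\emptyset$, and let $n_i$ count those that contain $i$. Write $\beta_i$ for the total profile of bundle $i$. The group of a gate is $g_0$ if its triple lies in $\mathcal C$, and is $g_1$ otherwise. Hence
$$\Sigma_K-\Phi=\sum_i(n_i-1)\beta_i+(|\mathcal C|-m)(\phi_{g_0}-\phi_{g_1}).$$

If $\mathcal C$ is an exact cover, this vanishes. Conversely, the jump of this step function at the marker ratio $c_i/w_i$ has size $|n_i-1|w_i$. So if it vanishes almost everywhere, every $n_i$ equals $1$. Lemma A.6 completes the proof. $\square$

*Proof of Theorem 4.2.* The system has total weight $O(b^3+MU)=O(M^{3/2})$. Its polytree therefore has $O(M^{3/2})$ nodes. Both the polytree and $E_0+60D$ can be computed in polynomial time.

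To bound the degrees, replace each removed node $z$ by a directed path of removed copies, one for each incident edge. Attach the incoming edges to the first copies and the outgoing edges to the remaining ones. The result is a polytree of size $O(M^{3/2})$, with at most three neighbors and two parents per node.

A path between retained nodes has a collider among the copies of $z$ exactly when $z$ was a collider on it. That collider has the same retained descendants as $z$. So the d-separations and ancestral relationships among retained nodes are unchanged, and so is $\mathrm{opt}(G,S)$.

Lemmas A.5 and A.9 now give NP-hardness, and Lemma A.1 gives membership in NP. A formula with $L$ clauses produces a polytree with $n=O(L^{3/2})$ nodes. An algorithm running in time $2^{o(n^{2/3})}$ would therefore decide 3-SAT in time $2^{o(L)}$, contradicting ETH. $\square$

### A.3 Proof of Theorem 5.1

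By Lemmas A.1 and A.2, we may work with one marked tree. Given a removal order, let $f(v)$ count the marked nodes in the component of $v$ after all earlier nodes have been deleted. The cost is $\sum_{v\text{ marked}}(f(v)-1)$.

Put $\theta_0=0$ and $\theta_i=(1+\varepsilon)^{i-1}$ for $1\le i\le I$, where $I=O(\varepsilon^{-1}\log n)$ and $\theta_I\ge n$. Call a labeling $\lambda$ with values in $\{0,\dots,I\}$ *feasible* if

* $\lambda(u)\le\lambda(v)$ for every edge $u\to v$, and
* for every $i$, each component induced by $\{\lambda\le i\}$ has at most $1+\theta_i$ marked nodes.

Its *value* is $\sum_{v\text{ marked}}\theta_{\lambda(v)}$.

Given a feasible labeling, order the nodes by decreasing label, breaking ties in reverse topological order. This is a removal order with $f(v)\le1+\theta_{\lambda(v)}$, so its cost is at most the value.

Conversely, given a removal order, let $\lambda(v)$ be the least $i$ with $f(v)\le1+\theta_i$. The first condition holds because $f(u)\le f(v)$ for every edge $u\to v$. The second follows by considering the earliest node of the component. For marked $v$, the number $f(v)-1$ is a nonnegative integer, so $\theta_{\lambda(v)}\le(1+\varepsilon)(f(v)-1)$.

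It thus suffices to find a feasible labeling of minimum value, which we do by dynamic programming over the rooted tree. A state records the label of the top node and, for each $i$, the number of marked nodes in its component of $\{\lambda\le i\}$, or zero if its label exceeds $i$. Attaching a subtree along an edge adds the counts at those levels that contain both endpoints, and both conditions can be checked at that time. There are $n^{O(I)}$ states. $\square$

### A.4 Networks that are not polytrees

For comparison, we record why ETH excludes time $2^{o(n)}$ on arbitrary networks. The argument is a simple variant of the idea of Chickering et al. (2004), and we do not claim it as new.

Take an undirected graph. For each vertex $v$, create retained nodes $a_v,b_v$ with a removed common parent, and give $a_v$ another $\deg(v)+1$ private retained parents. For each edge $uv$, add $a_u\to b_v$ and $a_v\to b_u$.

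The only bidirected edges of the maximal ancestral graph are $a_v\leftrightarrow b_v$. By Theorems 4.1 and 4.2 of Yang & Mishra (2025), the optimum is the cheapest acyclic way to orient each of them and copy the parents of its tail to its head. The orientation $b_v\to a_v$ is cheaper by one edge. The result is acyclic exactly when the vertices using this orientation form an independent set.

So $\mathrm{opt}(G,S)$ determines the independence number. The network has size linear in the number of vertices and edges, and ETH excludes computing the independence number in time sub-exponential in that quantity (Impagliazzo et al., 2001).
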